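# A Short Proof of Parameter-Robust Well-Posedness for a Stabilized Discretization of the Poroelastic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler, Gaspar, Hu, Ohm, Rodrigo, and Zikatanov proved that a bubble-stabilized P1-RT0-P0 discretization of Biot's model stays well-posed, uniformly in the physical and discretization parameters, after the bubbles are eliminated. We give a short, direct proof in the same setting: shape-regular meshes, constant Lamé coefficients $\mu>0$ and $\lambda\ge0$, and a Stokes-stable displacement–pressure pair. Eliminating the bubbles does not change the pressure Schur complement, and the matrix scaled by its block pivots equals $(I+F)(I-F^\top)$ with $\|F\|\le1$ and $F^3=0$. No stability result for the uncondensed Biot system is needed. We also obtain their field-of-values estimates for block triangular preconditioners from one computation. For these estimates, the symmetric positive definite inner solvers for displacement and pressure need only be uniformly convergent, and the flux solver spectrally equivalent to the exact one.

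## 1. Introduction

We consider Biot's quasi-static model [5] of a fluid-saturated elastic solid occupying a domain $\Omega\subset\mathbb R^d$, $d=2,3$. The displacement $u$, pore pressure $p$, and Darcy velocity $w$ satisfy

$$
\begin{aligned}
-\operatorname{div}\big(2\mu\,\varepsilon(u)+\lambda(\operatorname{div}u)I\big)+\alpha\nabla p&=\rho g,\\
\partial_t\big(M^{-1}p+\alpha\operatorname{div}u\big)+\operatorname{div}w&=f,\\
\mu_fK^{-1}w+\nabla p&=\rho_f g .
\end{aligned}
$$

Here $\varepsilon(u)$ is the symmetric gradient, $\mu$ and $\lambda$ are the Lamé coefficients, $\alpha$ is the Biot–Willis constant, $M$ the Biot modulus, $K$ the permeability, and $\mu_f$ the viscosity. The right-hand sides are given data. These coefficients differ enormously between materials, so useful stability and solver estimates must be independent of them.

Rodrigo et al. [16] stabilized the P1-RT0-P0 discretization with face bubbles, and replaced the bubble block by a diagonal matrix so that the extra unknowns can be eliminated locally. Adler et al. [1, Theorem 3.2] showed that the eliminated system is uniformly well-posed, and built block preconditioners on that result. Their proof has two stages. The first establishes an inf-sup condition before elimination, using a test function with two tuned parameters in the manner of [11]. The second transforms the trial and test norms by the elimination matrices, compares each with a block diagonal norm, and passes to a submatrix through singular values.

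Later work offers tools for each stage. The test-function argument is adapted to reduced quadrature in [2], and a general framework for such estimates is given in [12]. Henríquez, Lee, and Rhebergen [10] show that stability survives static condensation when a lifting operator is bounded. Using their theorem here would shorten the second stage, but would still require the first.

In this work, both stages are replaced by one block factorization of the eliminated matrix. Its pressure pivot is the same as before elimination, and the Stokes inf-sup condition controls that pivot. The triangular factors are inverted by a Neumann series with three terms. The argument covers the two uncondensed systems as well.

The algebraic ingredients have earlier sources. Invariance of the pivot is the quotient formula for Schur complements [8]. It underlies an estimate used in [1] for the triangular preconditioners, though not for well-posedness, and a related analysis of a condensed Stokes system appears in [15]. Sogn and Zulehner [17] proved sharp bounds for block tridiagonal systems in the norm defined by their pivots; see also [7]. We need only a crude form of their bound, which we prove in a few lines. Our contribution is to reduce the theorem of [1] to these two facts, and to give a shorter field-of-values (FOV) argument under weaker assumptions on the inner solvers.

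Section 2 describes the discretization. Well-posedness is proved in Section 3, the preconditioners are treated in Section 4, and Section 5 concludes. Appendix A proves the one finite-element estimate that we use. Appendix B recovers the exact formulation of [1, Theorem 3.2], including its continuity constant.

## 2. The Three-Field Discretization

Let $\Omega$ be a bounded Lipschitz polygon or polyhedron whose boundary is split into parts $\Gamma_c$ and $\Gamma_t$ of positive measure. We impose $u=0$ and $w\cdot n=0$ on $\Gamma_c$, and zero traction and pressure on $\Gamma_t$. The coefficients $\mu,\alpha,M,\mu_f>0$ and $\lambda\ge0$ are constants. The tensor field $K$ is bounded and uniformly symmetric positive definite (SPD). The elastic form is

$$a(u,v)=2\mu(\varepsilon(u),\varepsilon(v))+\lambda(\operatorname{div}u,\operatorname{div}v).$$

On a shape-regular simplicial mesh, let $Q_h$ be the piecewise constants and $W_h$ the lowest-order Raviart–Thomas–Nédélec space. Let $V_h=V_{h,1}\oplus V_b$, where $V_{h,1}$ consists of the continuous piecewise linear vector fields and $V_b$ is spanned by the bubbles $\Phi_e=\varphi_en_e$. Here $n_e$ is a unit normal to the face $e$, and $\varphi_e$ is the product of the barycentric coordinates of the vertices of $e$. The essential boundary conditions are built into the spaces.

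The pair $V_h\times Q_h$ is the Bernardi–Raugel element [4, 9]. As in [1], the analysis rests on its classical Stokes stability: for some $\gamma_0>0$ independent of the mesh size,

$$
\sup_{0\ne v\in V_h}\frac{(\operatorname{div}v,p)}{\|\nabla v\|}\ge\gamma_0\|p\|\qquad\text{for all }p\in Q_h. \tag{2.1}
$$

We identify functions with their coefficient vectors. Let $A_u$, $B_u$, $B_w$, $M_p$, and $M_w$ be the matrices of $a(u,v)$, $-(\operatorname{div}u,q)$, $-(\operatorname{div}w,q)$, $(p,q)$, and $(\mu_fK^{-1}w,r)$. Separating the bubble and linear unknowns, write

$$
A_u=\begin{pmatrix}A_{bb}&A_{bl}\\A_{bl}^\top&A_{ll}\end{pmatrix},\qquad
A_u^D=\begin{pmatrix}D_{bb}&A_{bl}\\A_{bl}^\top&A_{ll}\end{pmatrix},\qquad
B_u=\begin{pmatrix}B_b&B_l\end{pmatrix},
$$

where $D_{bb}=(d+1)\operatorname{diag}(A_{bb})$. Also set

$$A_u^E=A_{ll}-A_{bl}^\top D_{bb}^{-1}A_{bl},\qquad B_u^E=B_l-B_bD_{bb}^{-1}A_{bl}.$$

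A backward Euler step of length $\tau$ gives the *full bubble system* $\mathcal A$. Replacing $A_u$ by $A_u^D$ gives $\mathcal A^D$, and eliminating the bubbles from $\mathcal A^D$ gives the *bubble-eliminated system* $\mathcal A^E$. All three have the form

$$
\mathcal M=\begin{pmatrix}A&B^\top&0\\-B&C&-G\\0&G^\top&W\end{pmatrix},\qquad
C=\tfrac1MM_p+Z,\quad G=\tau B_w,\quad W=\tau M_w, \tag{2.2}
$$

with the following blocks.

| $\mathcal M$ | $A$ | $B$ | $Z$ |
|---|---|---|---|
| $\mathcal A$ | $A_u$ | $\alpha B_u$ | $0$ |
| $\mathcal A^D$ | $A_u^D$ | $\alpha B_u$ | $0$ |
| $\mathcal A^E$ | $A_u^E$ | $\alpha B_u^E$ | $\alpha^2B_bD_{bb}^{-1}B_b^\top$ |

## 3. Well-Posedness

For a symmetric positive semidefinite matrix $H$, write $(x,y)_H=(Hx,y)$ and $\|x\|_H^2=(x,x)_H$. Inequalities between symmetric matrices refer to their quadratic forms, and the norm of a matrix is its spectral norm. With $\zeta^2=\lambda+2\mu/d$, define

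$$
P_0=\Big(\frac{\alpha^2}{\zeta^2}+\frac1M\Big)M_p,\qquad P=P_0+Z,\qquad R=W+G^\top P_0^{-1}G,\qquad
\mathcal N=\operatorname{diag}(A,P,R). \tag{3.1}
$$

For $\mathcal M=\mathcal A,\mathcal A^D,\mathcal A^E$, we denote $\mathcal N$ by $\mathcal D^F,\mathcal D,\mathcal D^E$, respectively. These matrices define exactly the three weighted norms of [1].

The finite-element spaces enter only through the next lemma, a matrix form of (2.1). It corresponds to [1, Lemmas 4.6 and A.1] and is proved by scaling in Appendix A.

**Lemma 3.1.** *We have $A_u\le A_u^D$. If (2.1) holds, then there is $\kappa\in(0,1]$, depending only on $\gamma_0$, $d$, and the shape regularity, such that*

$$
\kappa\zeta^{-2}M_p\le B_u(A_u^D)^{-1}B_u^\top\le B_uA_u^{-1}B_u^\top\le\zeta^{-2}M_p .
$$

Since $A_u$ is SPD, so are $A_u^D$ and its Schur complement $A_u^E$. Thus $\mathcal N$ is SPD in each case.

**Theorem 3.2.** *In the setting of Section 2, assume (2.1). Then each of the pairs $(\mathcal M,\mathcal N)=(\mathcal A,\mathcal D^F)$, $(\mathcal A^D,\mathcal D)$, $(\mathcal A^E,\mathcal D^E)$ satisfies*

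$$
\frac{\kappa}{18}\|x\|_{\mathcal N}\le\sup_{y\ne0}\frac{(\mathcal Mx,y)}{\|y\|_{\mathcal N}}\le3\|x\|_{\mathcal N}\qquad\text{for all }x. \tag{3.2}
$$

*Proof.* The supremum equals $\|\mathcal Mx\|_{\mathcal N^{-1}}$. Write $\mathcal M=\mathcal H+\mathcal L-\mathcal L^\top$, where

$$
\mathcal H=\operatorname{diag}(A,C,W),\qquad
\mathcal L=\begin{pmatrix}0&0&0\\-B&0&0\\0&G^\top&0\end{pmatrix}.
$$

*The pivots.* Block Gaussian elimination in $\mathcal M$ has the pivots

$$\mathcal S=\operatorname{diag}\big(A,\;T,\;W+G^\top T^{-1}G\big),\qquad T=C+BA^{-1}B^\top .$$

The formula for the inverse of the two-by-two block matrix $A_u^D$ gives

$$B_u(A_u^D)^{-1}B_u^\top=B_bD_{bb}^{-1}B_b^\top+B_u^E(A_u^E)^{-1}(B_u^E)^\top ,$$

so $T$ is the same for $\mathcal A^E$ as for $\mathcal A^D$. In all three cases, Lemma 3.1 and $0\le Z\le T$ therefore yield

$$
\kappa P_0\le T\le P_0\le P\le2P_0,\qquad\text{and hence}\qquad \mathcal S\ge\tfrac\kappa2\,\mathcal N. \tag{3.3}
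$$

*Lower bound.* By definition, $\mathcal S=\mathcal H+\mathcal L\mathcal S^{-1}\mathcal L^\top$. With $F=\mathcal S^{-1/2}\mathcal L\mathcal S^{-1/2}$, this reads $I-FF^\top=\mathcal S^{-1/2}\mathcal H\mathcal S^{-1/2}\ge0$. Thus $\|F\|\le1$ and

$$
\mathcal S^{-1/2}\mathcal M\mathcal S^{-1/2}=I-FF^\top+F-F^\top=(I+F)(I-F^\top).
$$

As $F$ is strictly block triangular, $F^3=0$. The two factors have the inverses $I-F+F^2$ and $(I+F+F^2)^\top$, each of norm at most $3$. Hence $\|x\|_{\mathcal S}\le9\|\mathcal Mx\|_{\mathcal S^{-1}}$, and $\mathcal S\ge\frac\kappa2\mathcal N$ gives the lower bound.

*Upper bound.* By (3.3), $0\le\mathcal H\le\mathcal N$ and

$$\mathcal L\mathcal N^{-1}\mathcal L^\top=\operatorname{diag}(0,\,BA^{-1}B^\top,\,G^\top P^{-1}G)\le\mathcal N. \tag{3.4}$$

So each of $\mathcal H$, $\mathcal L$, $\mathcal L^\top$ has norm at most $1$ after multiplication by $\mathcal N^{-1/2}$ on both sides. ∎

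In [1], the result for $\mathcal A^E$ is stated with well-posedness of $\mathcal A$ as its hypothesis. That hypothesis implies (2.1), so Theorem 3.2 applies. Appendix B verifies this and shows that the continuity constant is inherited without loss.

**Corollary 3.3** ([1, Theorem 3.2]). *In the setting of Section 2, suppose that $\mathcal A$ has inf-sup constant at least $\gamma>0$ and continuity constant at most $\varsigma$ in the norm $\|\cdot\|_{\mathcal D^F}$, with $\gamma$ and $\varsigma$ independent of the physical and discretization parameters. Then there is $\gamma^*>0$, also independent of these parameters, such that*

$$
\gamma^*\|x\|_{\mathcal D^E}\le\sup_{y\ne0}\frac{(\mathcal A^Ex,y)}{\|y\|_{\mathcal D^E}}\le\varsigma\|x\|_{\mathcal D^E}\qquad\text{for all }x.
$$

*Remark.* The proofs in [1] also use a reverse inequality $A_u^D\le\eta^2A_u$ with $\eta$ independent of the Lamé coefficients. We do not need it.

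## 4. Block Preconditioners

We now derive the preconditioning results of [1] for all three systems together, within the frameworks of [13, 14]. Let $S_u,S_p,S_w$ be SPD approximations of $A^{-1},P^{-1},R^{-1}$. Put $\widehat{\mathcal N}=\operatorname{diag}(S_u,S_p,S_w)^{-1}$, and assume that

$$c_1\widehat{\mathcal N}\le\mathcal N\le c_2\widehat{\mathcal N} \tag{4.1}$$

for constants $c_1,c_2>0$. The diagonal, lower triangular, and upper triangular preconditioners of [1] are

$$
\mathcal B_D=\widehat{\mathcal N}^{-1},\qquad
\mathcal B_L=(\widehat{\mathcal N}+\mathcal L)^{-1},\qquad
\mathcal B_U=(\widehat{\mathcal N}-\mathcal L^\top)^{-1}.
$$

Exact block solves correspond to $\widehat{\mathcal N}=\mathcal N$.

### 4.1. Block Diagonal Preconditioner

Under (2.1) and (4.1), Theorem 3.2 places the singular values of

$$\widehat{\mathcal M}=\widehat{\mathcal N}^{-1/2}\mathcal M\widehat{\mathcal N}^{-1/2}$$

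in $[c_1\kappa/18,\,3c_2]$. The condition number of $\mathcal B_D\mathcal M$ in the norm $\|\cdot\|_{\widehat{\mathcal N}}$ is therefore at most $54c_2/(c_1\kappa)$.

### 4.2. Block Triangular Preconditioners

The following inequalities express FOV-equivalence, the standard sufficient condition for a uniform convergence rate of GMRES [13].

**Theorem 4.1.** *In the setting of Section 2, assume (2.1) and (4.1). Suppose that the eigenvalues of $S_uA$ and $S_pP$ lie in $[\delta,2-\delta]$ for some $\delta\in(0,1]$. Set*

$$\Sigma=\frac{c_1\kappa\delta^2}{36},\qquad\Upsilon=3c_2(1+c_2+c_2^2).$$

*Then, for each of the three systems and all $x$,*

$$
(\mathcal B_L\mathcal Mx,x)_{\widehat{\mathcal N}}\ge\Sigma\|x\|^2_{\widehat{\mathcal N}},\qquad
\|\mathcal B_L\mathcal Mx\|_{\widehat{\mathcal N}}\le\Upsilon\|x\|_{\widehat{\mathcal N}} .
$$

*The same inequalities hold for $\mathcal M\mathcal B_U$ in the inner product of $\widehat{\mathcal N}^{-1}$.*

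*Proof.* For $x=(u,p,w)$, let $Q=(\mathcal B_L\mathcal Mx,x)_{\widehat{\mathcal N}}$ and put

$$z=S_pGw,\qquad q=p-z,\qquad s=S_uB^\top q,\qquad t=A^{-1}B^\top z .$$

Back substitution gives $\mathcal B_L^\top\widehat{\mathcal N}x=(u+s,q,w)$. Pairing this vector with $\mathcal Mx$, we find

$$
Q=(u+t,u+s)_A+(p,q)_C+\|B^\top q\|_{S_u}^2+\|Gw\|_{S_p}^2+\|w\|_W^2 .
$$

The first two terms satisfy the identities

$$
\begin{aligned}
2(u+t,u+s)_A&=\|u\|_A^2+\|u+s+t\|_A^2-\|s\|_A^2-\|t\|_A^2,\\
2(p,q)_C&=\|p\|_C^2+\|q\|_C^2-\|z\|_C^2 .
\end{aligned}
$$

The upper eigenvalue bound and (3.3) control the negative terms:

$$
\|s\|_A^2\le(2-\delta)\|B^\top q\|_{S_u}^2,\qquad
\|t\|_A^2+\|z\|_C^2=\|z\|_T^2\le\|z\|_P^2\le(2-\delta)\|Gw\|_{S_p}^2 .
$$

Since $S_u\ge\delta A^{-1}$, $S_p\ge\delta P^{-1}\ge\frac\delta2P_0^{-1}$, and $T\ge\frac\kappa2P$, it follows that

$$
2Q\ge\|u\|_A^2+\|q\|_C^2+\delta\|B^\top q\|_{S_u}^2+\delta\|Gw\|_{S_p}^2+2\|w\|_W^2
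\ge\frac{\kappa\delta^2}{2}\|(u,q,w)\|_{\mathcal N}^2 .
$$

Finally, $\|z\|_P\le2\|Gw\|_{P^{-1}}\le2\|w\|_R$, so $\|x\|_{\mathcal N}\le3\|(u,q,w)\|_{\mathcal N}$. Together with (4.1), this proves the first inequality.

For the second, let $\widehat F=\widehat{\mathcal N}^{-1/2}\mathcal L\widehat{\mathcal N}^{-1/2}$. Then $\widehat F^3=0$, and $\|\widehat F\|\le c_2$ by (3.4) and (4.1). Therefore

$$X:=\widehat{\mathcal N}^{1/2}\mathcal B_L\mathcal M\widehat{\mathcal N}^{-1/2}=(I-\widehat F+\widehat F^2)\widehat{\mathcal M}$$

has norm at most $\Upsilon$.

For the upper triangular case, let $J=\operatorname{diag}(I,-I,I)$. From $J\mathcal LJ=-\mathcal L$ we get $J\mathcal M^\top J=\mathcal M$ and $J\mathcal B_L^\top J=\mathcal B_U$. Hence

$$\widehat{\mathcal N}^{-1/2}\mathcal M\mathcal B_U\widehat{\mathcal N}^{1/2}=JX^\top J,$$

and this matrix has the same norm and coercivity constant as $X$. ∎

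*Remark.* Theorem 4.1 contains Theorems 4.2–4.5 and 4.7–4.10 of [1]. Exact solves give $\delta=c_1=c_2=1$. For inexact solves, [1] bounds operator norms of the displacement and pressure error matrices by $\rho$ and $\beta$. These numbers also bound the spectral radii, so we may take $\delta=1-\max\{\rho,\beta\}$. Thus any fixed $\rho,\beta<1$ suffice. In comparison, [1] requires $\rho\le0.2228$ and $\beta=0$ for the full system, and small values such as $\rho=\beta<0.1291$ for the eliminated one. The range $\rho<1$ is already known for some two-by-two systems; see, for example, [6]. Eigenvalue bounds for related inexact triangular preconditioners are given in [3].

## 5. Conclusions

In the setting of Section 2, Stokes stability makes the pressure Schur complement equivalent to a scaled mass matrix, and bubble elimination leaves that Schur complement unchanged. The resulting inequalities (3.3), together with the block form (2.2), are all that the proofs of Theorems 3.2 and 4.1 use. Both theorems therefore extend to any system of this form with $A$, $W$, $P_0$ SPD and $C$ symmetric positive semidefinite, provided that (3.3) holds.

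## Appendix A. Proof of Lemma 3.1

Write $v=v_l+v_b\in V_h$ with $v_b=\sum_ev_e\Phi_e$. At most $d+1$ bubbles are nonzero on any element, so the Cauchy–Schwarz inequality gives

$$a(v_b,v_b)\le(d+1)\sum_ev_e^2\,a(\Phi_e,\Phi_e)=\|v_b\|_{D_{bb}}^2,$$

as in [16]. Hence $A_u\le A_u^D$.

Next, with $C_0$ depending only on $d$ and the shape regularity,

$$\sum_ev_e^2\|\nabla\Phi_e\|^2\le C_0\|\nabla v\|^2. \tag{A.1}$$

To see this, consider a scalar function $\psi=\ell+\sum_e\psi_e\varphi_e$ on the reference simplex, with $\ell$ affine. The coefficients $\psi_e$ are linear functionals of $\psi$ that vanish on constants. By finite dimensionality, $\sum_e\psi_e^2\|\nabla\varphi_e\|^2$ is at most a constant times $\|\nabla\psi\|^2$. An affine map to a mesh element changes the constant by a factor depending only on the shape of that element. Applying this to each Cartesian component of $v$, summing over components and elements, and using $|n_e|=1$ gives (A.1).

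The pointwise bounds $|\operatorname{div}v|^2\le d|\varepsilon(v)|^2\le d|\nabla v|^2$ imply

$$\zeta^2\|\operatorname{div}v\|^2\le a(v,v)\le d\zeta^2\|\nabla v\|^2.$$

Apply this to $v$ and to each $\Phi_e$. With (A.1) and $C_1=d\,(1+(d+1)C_0)$, we obtain

$$
\zeta^2\|\operatorname{div}v\|^2\le\|v\|_{A_u}^2\le\|v\|_{A_u^D}^2\le\|v\|_{A_u}^2+\|v_b\|_{D_{bb}}^2\le C_1\zeta^2\|\nabla v\|^2 .
$$

For every SPD matrix $H$,

$$(B_uH^{-1}B_u^\top p,p)=\sup_{v\ne0}\frac{(\operatorname{div}v,p)^2}{\|v\|_H^2}.$$

Taking $H=A_u$ and $H=A_u^D$ and using (2.1) proves the lemma with $\kappa=\min\{1,\gamma_0^2/C_1\}$. ∎

## Appendix B. Proof of Corollary 3.3

*The hypothesis implies (2.1).* Choose $\alpha=2\mu=1$ and $\lambda=0$, so that $P_0=(d+1/M)M_p$. Apply the inf-sup condition for $\mathcal A$ to $x=(0,p,0)$. Since $P_0\ge M_p$ and $R\ge\tau M_w$,

$$
\gamma^2\|p\|^2\le\|\mathcal Ax\|_{(\mathcal D^F)^{-1}}^2\le
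\sup_{v\ne0}\frac{(\operatorname{div}v,p)^2}{\|\varepsilon(v)\|^2}+\frac{\|p\|^2}{M^2}+\tau\|B_w^\top p\|_{M_w^{-1}}^2 .
$$

On a fixed mesh, let $M\to\infty$ and $\tau\to0$. Korn's inequality, $\|\nabla v\|\le C_K\|\varepsilon(v)\|$ for $H^1$ fields vanishing on $\Gamma_c$, gives (2.1) with $\gamma_0=\gamma/C_K$. Condition (2.1) involves no physical parameters, so Theorem 3.2 yields the lower bound for all parameter values, with $\gamma^*=\kappa/18$.

*The constant $\varsigma$.* Theorem 3.2 already gives continuity with constant $3$. To obtain $\varsigma$ itself, we use a lifting of the kind considered in [10], which here is an isometry. For $x=(u_l,p,w)$, set

$$\tilde x=(u_b,u_l,p,w),\qquad u_b=-D_{bb}^{-1}(A_{bl}u_l+\alpha B_b^\top p).$$

Then $\mathcal A^D\tilde x=(0,\mathcal A^Ex)$. Also $\|\tilde x\|_{\mathcal D}=\|x\|_{\mathcal D^E}$, because

$$\|(u_b,u_l)\|_{A_u^D}^2=\|u_b+D_{bb}^{-1}A_{bl}u_l\|_{D_{bb}}^2+\|u_l\|_{A_u^E}^2=\|p\|_Z^2+\|u_l\|_{A_u^E}^2 .$$

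The matrix $\Delta=\mathcal A^D-\mathcal A=\mathcal D-\mathcal D^F$ is symmetric positive semidefinite. Testing $\mathcal A$ with $(u,0,0)$ in both arguments shows that $\varsigma\ge1$. By the Cauchy–Schwarz inequality,

$$
\begin{aligned}
(\mathcal A^Ex,y)=(\mathcal A\tilde x,\tilde y)+(\Delta\tilde x,\tilde y)
&\le\varsigma\big(\|\tilde x\|_{\mathcal D^F}\|\tilde y\|_{\mathcal D^F}+\|\tilde x\|_\Delta\|\tilde y\|_\Delta\big)\\
&\le\varsigma\|\tilde x\|_{\mathcal D}\|\tilde y\|_{\mathcal D}=\varsigma\|x\|_{\mathcal D^E}\|y\|_{\mathcal D^E}.
\end{aligned}
$$

This is the upper bound. ∎
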